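# Planar Connectedness: Perceptrons of Order $N/(\log N)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron of order $d$ classifies an image by a weighted vote of features that each read at most $d$ pixels. Minsky and Papert showed in 1969 that recognizing connected figures on a square retina of $N$ pixels requires order $\Omega(\sqrt N)$. They proved a linear bound on a long thin torus and suspected that the planar order is also linear. We show that it is $N/(\log N)^{\Theta(1)}$. Our main result is a perceptron of order $N/(\log N)^{1/4-o(1)}$, and the same bound holds on the square torus and for every threshold on the number of components. The proof follows the boundary curves of the figure. After a small fraction of the input is fixed, the remaining uncertainty at a given scale consists of rotations inside small rings. A curve that crosses such a ring must cross it again to leave, and either crossing determines the other. The length that must be read therefore halves each time the scale drops to roughly its square root. A recursive embedding of parity gives the lower bound $\Omega(N/\log^2N)$, so the saving is polylogarithmic and only its exponent remains undetermined.

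## 1 Introduction

A linear classifier is limited by how much of the input each of its features can see. Minsky and Papert [1] called the smallest sufficient number of pixels per feature the *order* of a predicate. Under the name threshold degree, this quantity now governs polynomial kernels and several of the fastest known learning algorithms [2, 3]. The two central examples of their book were parity and connectedness. They showed that the order of parity is exactly $N$.

For connectedness they obtained only a partial answer. Their argument embeds parity in a bundle of wires that each input bit rotates cyclically. A long thin torus holds $\Omega(N)$ such rotations. In the plane each rotation needs a wire that surrounds all the earlier ones, and only $\Theta(\sqrt N)$ of them fit. They asked for the true order, and they suspected that it is linear, as it is in three dimensions [1, §§5.6–5.7]. To our knowledge, the published bounds for the square retina have remained $\Omega(\sqrt N)$ and $O(N)$.

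We determine the order up to the exponent of a logarithm:

$$
\Omega\!\left(\frac{N}{\log^2 N}\right)\ \le\ \operatorname{ord}(\mathrm{CONN})\ \le\ O\!\left(\frac{N(\log\log N)^{5/4}}{(\log N)^{1/4}}\right).
\tag{1}
$$

Both bounds come from the fact that $r$ nested cycles occupy area $\Omega(r^2)$. A bundle driven by gadgets of area $a$ can grow to area about $a^2$ before its wires take over the picture. It must then be closed off and used as a gadget in a larger bundle. This happens about $\log\log N$ times, and each time costs a constant factor. The upper bound shows that a constant-factor loss per squaring is unavoidable for arbitrary families of figures.

**Contributions.**

1. A polylogarithmic saving in the order of connectedness, in the plane and on the square torus (Theorem 4.5).
2. A halving lemma (Lemma 4.3) under which the savings from different scales multiply. It rests on a decomposition of any family of planar curve systems into discs with constant connections and rings that can only rotate.
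3. A layout of parity on $\Omega(N/\log^2N)$ bits (Theorem 4.2), which shows that the upper bound has the right form.

Section 2 reviews earlier work, and Section 3 translates figures into curves. Section 4 derives (1) from the halving lemma, which Sections 5 and 6 prove. Section 7 discusses scope and open problems, and Section 8 concludes. Two geometric lemmas are proved in the appendix.

## 2 Related Work

**Perceptrons and threshold degree.** The model, the order of parity, and the rotating bundle are due to Minsky and Papert [1]. Our lower bound applies their device recursively. Later work gave upper bounds for DNF [3] and strong lower bounds for constant-depth circuits [4], but these circuits are not subject to an area constraint. Lemma 3.2 is the usual conversion of a decision list [5] into a threshold polynomial, as used in [3].

**Connectivity in grids.** Reachability in planar grids of constant width lies in $\mathrm{AC}^0$ [6], whereas computation on a cylinder can count modulo an integer [7]. Aaronson, Grier and Schaeffer [8] obtain quantum speedups for narrow grids through a rank induction that goes back to Schützenberger [9]. Lemma 5.2 is a rank argument of the same kind. For the square grid, Ambainis et al. [10] prove an $\Omega(N^{1-\epsilon})$ quantum query lower bound by a recursive embedding. That bound does not apply to threshold degree, and their upper bound is nontrivial only below logarithmic width.

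**Planar decompositions and layout.** We use the loop representation of planar graphs [11], recursive planar separators [12, 13], and river routing [14]. The area cost of nested cycles is classical [15]. Deleting the connections in one sparsely used range of scales follows Valiant's depth reduction [16], and cutting a surface into rectangles along leaves is standard in the theory of foliations [17].

## 3 Preliminaries

We reduce upper bounds on order to a statement about restrictions, and then replace figures by curves. All implicit constants are absolute.

### 3.1 Order and restrictions

The retina is an $n\times n$ array of $N=n^2$ pixels. A figure $X\in\{0,1\}^N$ is a set of black pixels, and two pixels are adjacent if they share a side. Let $c(X)$ be the number of components, and let $\mathrm{CONN}$ be the predicate $c(X)\le1$.

The *order* $\operatorname{ord}(f)$ is the least degree of a real polynomial that is positive where $f$ holds and negative elsewhere. This agrees with the definition by features, since any function of $d$ pixels is a polynomial of degree at most $d$. Substituting constants or literals for pixels does not increase order, and parity on $v$ bits has order $v$ [1].

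**Definition 3.1 (Restriction).** Let $S$ be a nonempty family of binary strings. A *restriction of cost $d$* chooses some $x\in S$ and at most $d$ coordinates, and keeps the members of $S$ that agree with $x$ on them.

The result is nonempty. Successive restrictions form a single restriction, and their costs add.

**Lemma 3.2 (Peeling).** Suppose every nonempty family of figures has a restriction of cost $d$ on which $f$ is sign-represented by a polynomial of degree $d'$. Then $\operatorname{ord}(f)\le d+d'$.

*Proof.* We represent $f$ on every family $S$ by induction on $|S|$. Let $t$ be the product of literals defining the restriction, and let $p$ be its polynomial. If $p'$ represents $f$ on the smaller family $\{X\in S:t(X)=0\}$, then $p'+\lambda tp$ represents $f$ on $S$ for large $\lambda$. ∎

### 3.2 Figures as systems of curves

A *board* is a square of $M$ unit tiles. In each tile, draw a cross joining the center to the four side midpoints. Inside a tiny disc around the center, called a *site*, replace the crossing by two disjoint turns. There are two ways to do this, and a *tiling* $y\in\{0,1\}^M$ records the choices.

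A tiling is a system of disjoint curves, each closed or ending on the border. All tilings coincide outside the sites. The *length* of a piece of curve is its number of visits to sites, so the total length is $2M$.

A *point set* $P$ is a finite set of points on the curves, outside the sites. A *$P$-arc* of $y$ is a piece of curve between consecutive points of $P$. Another tiling *preserves* this arc if it has a $P$-arc with the same endpoints and the same directions at those endpoints.

**Lemma 3.3 (Loop representation).** There is a map $X\mapsto y(X)$ to tilings with $M=4N$ such that each site depends on at most two pixels and
$$c(X)=\tfrac12L(y(X))+p_2(X),$$
where $L$ counts closed curves and $p_2$ is a polynomial of degree two.

*Proof.* Place pixel $(a,b)$, $1\le a,b\le n$, at the point $(a+b-1,\,a-b+n)$ of the board $[0,2n]^2$. Call a lattice point a *node* if its coordinate sum has the parity of $n-1$. Nodes that are not pixels are white. Each tile has one diagonal joining two nodes, and two pixels are adjacent exactly when such a diagonal joins them. Choose the turns to avoid this diagonal if both nodes are black, and to cross it otherwise.

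The curves then bound a thickening of the black graph and of the isolated white nodes. Let the black graph have $v$ vertices and $e$ edges, and let $V$ be the number of interior nodes. The white nodes give $V-v$ closed curves. The black graph gives $c$ outer boundaries and $e-v+c$ inner boundaries. Thus $L=V-2v+e+2c$, where $v$ is linear and $e$ is quadratic in $X$. ∎

### 3.3 Planar separators

We use the following theorem of Djidjev [13]. A planar graph with nonnegative vertex weights $w$ of total $W$ has a vertex set of weight $O\big((\sum_vw(v)^2)^{1/2}\big)$ whose deletion leaves components of weight at most $2W/3$.

**Lemma 3.4 (Small components).** If all weights are at most $w_0$, then for every $k\ge1$ one can delete weight at most $W/k$ and leave components of weight $O(k^2w_0)$.

*Proof.* Apply the theorem repeatedly to each component of weight $W'>Ck^2w_0$. Charge $O(\sqrt{w_0/W'})$ to each unit of its weight. The charges to one unit are bounded by a geometric series with sum $O(1/(k\sqrt C))$, which is at most $1/k$ for large $C$. ∎

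## 4 The Order of Connectedness: A Constant Factor per Squaring

Section 4.1 constructs hard figures that lose a factor of four each time their size is squared. Section 4.2 shows that a factor of two can always be recovered.

### 4.1 Lower bound: nested parity switches

A *gadget* is a rectangle of pixels, each a constant or a literal. Its boundary is white except for pairwise nonadjacent black *ports*, none at a corner.

**Lemma 4.1 (Frames).** Surround a gadget having at most $r$ ports by a frame of thickness at least $Cr$, for a sufficiently large constant $C$. Place at most $r$ ports on the outside of the frame, two pixels apart at the middles of its sides. If prescribed groups of ports can be joined by disjoint trees in the frame, viewed as an annulus, then they can be joined by pairwise nonadjacent connected sets of pixels.

This is standard routing, and Appendix B gives the construction.

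**Theorem 4.2 (Parity layout).** $\operatorname{ord}(\mathrm{CONN})=\Omega(N/\log^2N)$.

*Proof.* A *switch* for a Boolean function $f$ is a square gadget with ports $p,p_0,p_1$ whose black pixels always form exactly two components. One contains $p$ and $p_f$, and the other contains $p_{1-f}$. A single variable has a switch of constant size.

Suppose parity on $v$ bits has a switch of side $s$. We show that for every integer $q\ge1$, parity on $4q^2v$ bits has a switch of side
$$
s'=4qs+C_0q^2. \tag{2}
$$

A *stage* has inputs $u_0,\dots,u_3$ on the left and outputs $o_0,\dots,o_3$ on the right. It is a vertical stack of four copies of one switch. Copy $i$ has $p$ wired to $u_i$, $p_0$ to $o_i$, and $p_1$ to $o_{i+1}$, with indices modulo four. The wire from copy 3 to $o_0$ is left incomplete, with one end at a bottom port and the other at a top port. The rest is planar and fits in width $s+O(1)$ and height $4s+O(1)$. Once the two loose ends are joined, the stage connects $u_i$ to $o_{i+f}$ and has no other components.

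Concatenate $4q$ stages in a row. By Lemma 4.1, a frame of thickness $O(q)$ moves all the ports a quarter turn. The inputs are then on top, the outputs at the bottom, and the loose ends on the sides. Stack $q$ such rows, using disjoint variables in different stages. In a last frame of thickness $O(q^2)$, join $u_0$ to $u_1$ and $u_2$ to $u_3$ at the first stage. Join the loose ends of every stage by nested wires passing over the top. Both dimensions are at most (2).

If the values of the stages sum to $\sigma$, there are exactly two components. They contain the final outputs $\{o_\sigma,o_{\sigma+1}\}$ and $\{o_{\sigma+2},o_{\sigma+3}\}$. Leading $o_1,o_0,o_2$ through the last frame as $p,p_0,p_1$ gives a switch for $\sigma\bmod2$.

Now iterate (2) with $q_j=\lfloor s_j/2^j\rfloor$. Since $s_{j+1}\ge s_j^2/2^{j-1}$, induction gives $s_j\ge2^{j+2^j}$. At step $j$, any choice $q\le q_j$ multiplies the area per bit by at most $4(1+C_02^{-j})^2$. The area per bit after $j$ steps is therefore $O(4^j)$.

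Reserve a constant margin, leaving side $n'$. Stop at the last $j$ with $s_j\le n'$, so that $2^j\le\log_2n$. Take one more step with the largest $q$ that fits, if there is one. Increasing $q$ by one multiplies (2) by at most four, and $q=1$ gives side $O(s_j)$. The final switch thus has side $\Omega(n)$ and $\Omega(n^2/\log^2n)$ bits. Join $p$ to $p_0$ in the margin. The figure is connected exactly when the parity is odd. ∎

### 4.2 Upper bound: repeated halving

Write $\operatorname{len}(F)$ for the total length of a set of arcs. The next lemma is proved in Section 6.

**Lemma 4.3 (Halving).** For each integer $k\ge2$ there is an integer $E=k^{O(k^3)}$ with the following property. Let $\mu\ge1$ be an integer with $E\mu\le\sqrt M$, and let $S$ be a nonempty family of tilings. Then there are a restriction $S'$ of cost $O(M/k)$ and a point set $P'$ with $|P'|\le M/\mu$ such that, for every point set $P$, every $y\in S'$, and every set $F$ of $P$-arcs of $y$, some set $F'$ of $P'$-arcs of $y$ satisfies:

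1. $\operatorname{len}(F')\le\frac12\operatorname{len}(F)$;
2. if $y'\in S'$ preserves the arcs of $F'$ and agrees with $y$ at all sites within distance $E\mu$ of $P$, then $y'$ preserves the arcs of $F$.

The restriction does not depend on $y$ or $F$. We can therefore prepare all the scales before choosing any arcs.

**Proposition 4.4 (Fixing all connections).** There is a constant $C_1$ such that the following holds for $k\ge2$ and $1\le|P|\le M/k^{C_1k^4}$. Every nonempty family of tilings has a restriction of cost $O(M\log k/k)$ in which all members preserve all the $P$-arcs of one member.

*Proof.* Set $T=\lceil\log_2k\rceil$ and
$$
\mu_T=1,\qquad \mu_{t-1}=kE^2\mu_t^2 .
$$
Then $\mu_0\le(kE^2)^{2^T}\le k^{C_1k^4}$ for a suitable $C_1$. In particular, $|P|\le M/\mu_0$, and $E\mu_t\le\sqrt M$ for $t\ge1$. Apply Lemma 4.3 successively with $\mu_1,\dots,\mu_T$. This gives families $S_1\supseteq\dots\supseteq S_T$ and point sets $P_1,\dots,P_T$, at cost $O(TM/k)$. Put $P_0=P$.

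Choose $y\in S_T$, and let $F_0$ consist of all its $P_0$-arcs. The lemma supplies sets $F_t$ of $P_t$-arcs with $\operatorname{len}(F_t)\le2M/2^t$. Fix the sites visited by $F_T$ to their values in $y$, at cost at most $2M/k$. For each $t\ge1$, do the same for the sites within distance $E\mu_t$ of $P_{t-1}$. Their number is
$$
O\big(|P_{t-1}|\,E^2\mu_t^2\big)=O(M/k). \tag{3}
$$
Every remaining member of $S_T$ preserves $F_T$. By part 2 of the lemma, it then preserves $F_{T-1},\dots,F_0$ in turn. ∎

**Theorem 4.5 (Polylogarithmic saving).** On the square retina and on the square torus, for every integer $j$, the predicate $c(X)\le j$ has order
$$O\!\left(N(\log\log N)^{5/4}/(\log N)^{1/4}\right).$$

*Proof.* Divide the board of Lemma 3.3 into boxes by lines at spacing $\lceil\sqrt n\,\rceil$. Let $P$ consist of the side midpoints on all box boundaries, including the border. Then $|P|=O(N^{3/4})$, so Proposition 4.4 applies with $k=\Theta((\log N/\log\log N)^{1/4})$.

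Given a nonempty family of figures, apply the proposition to their tilings. Choose a figure whose tiling survives, and fix the pixels that determine the fixed sites. This is a restriction of cost $O(N\log k/k)$.

On the restricted family, the $P$-arcs join the points of $P$ in a constant way. Hence the number of closed curves meeting $P$ is constant. Every other closed curve lies in one box, so the number of those curves is a sum of functions of $O(n)$ pixels each. By Lemma 3.3, $j+\frac12-c(X)$ agrees on this family with a polynomial of degree $O(n)$. Lemma 3.2 gives the planar bound.

For the torus, also fix the $O(n)$ border pixels. For each of them, include in $P$ a point of the turn that cuts it off from a neighboring node outside the retina. For a black pixel, this point lies on the outer boundary of its component. Two black border pixels are thus connected in the plane exactly when their points lie on one curve, and this relation is constant on the restricted family. Gluing opposite sides therefore changes $c(X)$ by a constant. ∎

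**Corollary 4.6 (Order of connectedness).** On the square retina and on the square torus, $\operatorname{ord}(\mathrm{CONN})=N/(\log N)^{\Theta(1)}$.

The lower bound carries over to the torus by leaving a white margin.

## 5 Rigidity of Strips and Tubes

The first ingredient of the halving lemma concerns long narrow regions. We show that a cheap restriction leaves them no freedom except rotation.

### 5.1 Chains and ranks

**Definition 5.1 (Chain).** A *chain of width $K$* over a family $S$ is a sequence of *cuts*, each consisting of at most $K$ *ends*, with a *cell* between every two consecutive cuts. For each $y\in S$, a cell has a *diagram*, which is a pairing of the ends on its two cuts. On $S$, this diagram is determined by a set of sites called the *support* of the cell. Different cells have disjoint supports.

The chain is a *strip* if its cuts are linearly ordered and all its diagrams can be drawn without crossings between opposite sides of a rectangle. It is a *tube* if its cuts are cyclically ordered and its diagrams can be so drawn in an annulus.

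A *block* is a sequence of consecutive cells. Its diagram is obtained by composing theirs and discarding closed curves. A *through strand* joins the two outer cuts of the block, and $\operatorname{rk}_y(B)$ is the number of through strands of $B$ in $y$. If $B'\subseteq B$, then $\operatorname{rk}_y(B)\le\operatorname{rk}_y(B')$, since every through strand of $B$ crosses $B'$.

A block is *rigid* if the pairs with both ends on the same cut are the same for all $y\in S$. The ends available to through strands are then constant as well. Disjoint through strands respect the order of the cuts, which has two consequences:

- A rigid block of a strip has a constant diagram.
- The diagram of a rigid block of a tube is determined by the ends of any one through strand.

### 5.2 Partition into rigid blocks

**Lemma 5.2 (Rigidity).** Consider a chain of width $K$ whose supports have size at most $u$ each and $W$ in total. Let $H=2K+3$. After a restriction of cost $O\big(W/k+u(kH)^H\big)$, the chain can be partitioned into rigid blocks.

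*Proof.* Merge consecutive cells so that there are at most $W/u+1$ of them, each with support of size at most $2u$. Let $g=kH$. To *fix* a block is to fix its supports to their values in a remaining member of the family, which makes the block rigid. Fix and set aside fewer than $g^H$ final cells, so that the number of cells left is divisible by $g^H$.

For $0\le s\le H$, divide these cells into *$s$-blocks* of $g^s$ cells. For $s\ge1$, an $s$-block has $g$ children. Write $B^+$ for the parent of $B$.

Process each $s$-block $B$ with $s\ge1$. Let $r(B)$ be the minimum of $\operatorname{rk}_y(C)$ over the remaining $y$ and the children $C$ of $B$. Fix a minimizing child according to a minimizing $y$. From then on, every child of $B$ has rank at least $r(B)$, and $B$ itself has rank at most $r(B)$. When all blocks have been processed, every remaining $y$ therefore satisfies
$$
r(B^+)\le\operatorname{rk}_y(B)\le r(B)\qquad(1\le s<H). \tag{4}
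$$

Call an $s$-block $B$ with $2\le s<H$ *flat* if it has a child $C$ with $r(C)=r(B)=r(B^+)$. For each flat block, fix the first and last such children, $C_1$ and $C_2$. Let $B^\circ$ be the block extending from $C_1$ to $C_2$, inclusive. For $i=1,2$, (4) gives
$$
r(B)=r(B^+)\le\operatorname{rk}_y(B)\le\operatorname{rk}_y(B^\circ)\le\operatorname{rk}_y(C_i)\le r(C_i)=r(B).
$$
Thus $B^\circ$ and $C_1$ have the same number of pairs within their common first cut. Every such pair of $C_1$ is a pair of $B^\circ$, so the two sets of pairs coincide. They are constant because $C_1$ is fixed. The same argument applies to $C_2$ and the last cut, so $B^\circ$ is rigid.

Along the $H=2K+3$ ancestors of any cell, $r$ is nonincreasing and takes values in $\{0,\dots,K\}$. Some three consecutive ancestors therefore have the same value. The middle one, $B$, is flat, and the cell lies in $B^\circ$. The blocks $B^\circ$ are pairwise nested or disjoint, so the maximal ones form a partition.

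We fixed at most three children of each block, hence at most a fraction $3H/g=3/k$ of the cells. Together with the cells set aside, this gives the stated cost. ∎

## 6 Discs and Rings: Proof of the Halving Lemma

We use one member of the family to divide the board into strips and tubes, and then apply Lemma 5.2. Set
$$
A=k^{C_2k^2},\qquad E=A^{2k},\qquad \ell_j=\mu A^{2j}\quad(0\le j\le k),
$$
where $C_2$ is a large integer constant. Choose any $x\in S$. To *freeze* a site is to fix it to its value in $x$, and sites not yet frozen are *live*. Until Section 6.4, freezing is the only restriction we use, so $x$ remains in the family.

### 6.1 Clearing one range of scales

Give each curve of $x$ a direction and a starting side midpoint, starting open curves on the border. At level $j$, leave closed curves of length at most $\ell_j$ intact. Cut every other curve at its start and then after every $\ell_j$ tiles. The resulting arcs and intact loops are the *$j$-pieces*, and each has length at most $\ell_j$. There are $2\sqrt M$ open curves and $\ell_j\le\sqrt M$, so the number of arcs at level $j$ is $O(M/\ell_j)$.

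Label the $j$-pieces so that distinct arcs receive distinct labels, with no condition on loops. Let $\gamma_j\in[0,M]$ be the least possible number of sites whose two visits have different labels. Let $\Lambda_j$ be the set of sites visited by closed curves of length in $(\ell_j,\ell_{j+1}]$. Since $\sum_j|\Lambda_j|\le2M$, some $j<k$ satisfies
$$
\gamma_j-\gamma_{j+1}+2|\Lambda_j|\le5M/k. \tag{5}
$$
Fix this $j$. We call the arcs of level $j$ *short*, the arcs of level $j+1$ *long*, and the closed curves defining $\Lambda_j$ *medium*.

The graph whose vertices are the $j$-pieces and whose edges are the sites is planar. Apply Lemma 3.4 to it with lengths as weights. Let $\Lambda$ consist of $\Lambda_j$ and all sites visited by the deleted pieces, so that $|\Lambda|\le|\Lambda_j|+2M/k$. Let $\Gamma$ be the graph on all $j$-pieces outside medium curves, with the sites outside $\Lambda$ as edges. The pieces deleted by the separator are isolated in $\Gamma$. Hence every component of $\Gamma$ has total length at most $b=O(k^2\ell_j)$.

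Take an optimal labeling at level $j$. Partition $\Gamma$ into *classes*, initially the components formed by edges with equally labeled endpoints. Whenever a class containing no arc is adjacent to another class, merge the two. At the end, each class is connected and is of one of two kinds:

- A *bead* contains exactly one short arc.
- An *island* contains no arc and is a whole component of $\Gamma$.

An edge between different beads is a *rung* if their short arcs belong to different long arcs. Let $\Sigma$ be the set of all other edges between different beads, and let $\rho$ be the number of rungs.

Every edge between different classes has differently labeled endpoints, so $\rho+|\Sigma|\le\gamma_j$. Now label each bead by its long arc, and give the islands and medium curves one further label. This is a valid labeling at level $j+1$, and it shows that $\gamma_{j+1}\le\rho+|\Lambda|$. By (5),
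$$
|\Sigma|+|\Lambda|\le\gamma_j-\gamma_{j+1}+2|\Lambda|\le9M/k.
$$

Freeze $\Sigma\cup\Lambda$. In every remaining tiling, each island and each medium curve is now cut off from all other curves. We erase them from the drawing until Section 6.5. Every live site left in the drawing is either a rung or *internal* to one bead.

Finally, choose a spanning tree of each bead, rooted at its short arc, and flip the sites of this tree from the root outward. Each flip splices one more loop into the arc. In the resulting tiling $z$, each bead is a single arc of length at most $b$, with the endpoints of its short arc. The tiling $z$ need not belong to $S$, but it agrees with $x$ on rungs and frozen sites. Long arcs now refer to the corresponding concatenations of beads in $z$.

To *freeze a bead* is to freeze every site it visits. In all remaining tilings, the bead then consists of a fixed wire between its endpoints and some fixed closed curves.

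### 6.2 Clusters with few ends

Put $m=A\ell_j$, so that $b\le m$. Group consecutive beads of each long arc into *runs* of length at most $2m$, all but the last of length at least $m$. There are $O(M/m)$ runs.

The graph of runs and rungs is planar. Apply Lemma 3.4 with unit weights, and freeze the beads of the deleted runs, at cost $O(M/k)$. Reset $z$ to $x$ on these beads and erase their closed curves. Each component of the remaining graph contains $O(k^2)$ runs.

Shorten each remaining run slightly at both ends. For each component, take a thin neighborhood of its runs and live sites, with the endpoints of the runs on its boundary. We call these pairwise disjoint neighborhoods *clusters*. For some $K=O(k^2)$, every cluster $U$ has the following properties:

- It is a disc with holes, has diameter $O(Km)$, and contains at most $Km$ live sites.
- In every remaining tiling, its boundary meets the drawing only at the endpoints of its runs, of which there are at most $K$.

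Let $\widehat U$ be the disc obtained by filling the holes of $U$. These fillings are pairwise nested or disjoint. Call the endpoints of long arcs *punctures*. There are $O(M/(Am))$ punctures, and none lies in a cluster. A cluster is *plain* if its filling contains no puncture.

### 6.3 Strips and tubes

From now on, a *disc* means a maximal filling of a plain cluster. There are $O(M/m)$ discs, and they are disjoint. The diagram of a disc is the pairing that the curves inside it induce on its boundary points.

Every closed curve of $z$ still in the drawing contains a puncture. Inside a disc, $z$ therefore consists of at most $K$ boundary-to-boundary arcs. Each is part of a single long arc, so every rung in the disc joins two different such arcs. Every other live site is internal to a bead of length at most $b$.

**Lemma 6.1 (Strips in a disc).** Let a disc contain $W$ live sites. After $O(W/k+K^3b)$ further sites are frozen, its diagram is determined by the diagrams of $O(K^3)$ strips of width $K$. Their cells have supports of size $O(kKb)$ each and at most $W$ in total.

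The proof, in Appendix A, follows rungs from one arc to the next. Apply the lemma to every disc.

Next consider the clusters that are not plain. The sets of punctures in their fillings are nonempty and pairwise nested or disjoint, so there are only $O(M/(Am))$ different sets. The clusters that share one set have nested fillings
$$\widehat U_1\supset\widehat U_2\supset\dots\supset\widehat U_p.$$
Freeze the live sites of $U_p$. For $i<p$, consider the annulus between $\partial\widehat U_i$ and $\partial\widehat U_{i+1}$. It contains $U_i$ and no puncture. No other cluster in this annulus can surround $U_{i+1}$, because such a cluster would belong to the sequence. Every other cluster in the annulus is therefore plain.

It follows that all these annuli have disjoint interiors. Each disc lies inside one annulus or outside all of them, since it contains no puncture. Once the discs have constant diagrams, each sequence of annuli is a tube of width $K$, and the live sites of $U_i$ form a support for its $i$th cell.

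### 6.4 Making the blocks rigid

Apply Lemma 5.2 to every strip, so that every disc has a constant diagram. Then apply it to every tube, and call the resulting rigid blocks *rings*. Let $S'$ be the remaining family.

Since $K=O(k^2)$, the factor $(kH)^H$ in Lemma 5.2 is $k^{O(k^2)}$. There are $O(M/m)$ discs and $O(M/(Am))$ sequences of annuli, and the supports are disjoint. The total cost, including all freezing, is
$$
O(M/k)+k^{O(k^2)}\left(\frac Mm\,b+\frac M{Am}\,m\right)=O(M/k)+k^{O(k^2)}\frac MA .
$$
The implicit constants do not depend on $C_2$, so this is $O(M/k)$ when $C_2$ is large.

Let $P'$ consist of the ends on the boundaries of all rings. These are endpoints of runs, so $|P'|=O(M/m)$, which is at most $M/\mu$. Each ring, disc and island has diameter $O(Km)$, which is at most $E\mu$ because $m\le E\mu/A$. Every site outside the rings, discs and islands is frozen.

### 6.5 One crossing determines the others

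Let $P$, $y\in S'$ and $F$ be as in Lemma 4.3. Disregard the discs that lie inside rings. Call a ring, disc or island *near* if its convex hull contains a point of $P$, and *far* otherwise.

The endpoints of an arc of $F$ lie outside the outer boundary of every far ring. If the arc contains one through strand of such a ring, it therefore contains at least two. For each far ring crossed by $F$, put into $F'$ the shortest of its through strands used by $F$. These strands are $P'$-arcs. The rings have disjoint interiors, so $\operatorname{len}(F')\le\operatorname{len}(F)/2$.

Suppose that $y'\in S'$ preserves $F'$ and agrees with $y$ within distance $E\mu$ of $P$. Follow an arc of $F$ in both tilings.

- At frozen sites, and in near rings, discs and islands, the two tilings coincide.
- The arc does not visit a far island, which is cut off from the other curves and contains no point of $P$.
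- A far disc has the same diagram in both tilings.
- A far ring crossed by $F$ has the same diagram in both tilings, because it is rigid and one through strand is preserved.
- In any other far ring, the arc uses only pairs on a single cut, and these are constant by rigidity.

Whenever the two curves enter a far region at the same point, they thus leave it at the same point, and neither meets $P$ inside it. Hence $y'$ preserves the arc. This proves Lemma 4.3. ∎

## 7 Discussion

**Scope of the bounds.** The order in (1) places no limit on the weights, as in [1]. Theorem 4.5 shows that $2^{N/(\log N)^{1/4-o(1)}}$ of the $2^N$ monomials suffice to separate connected from disconnected figures. Lemma 3.2 can produce very large weights, so the theorem gives no useful margin or training time. The lower bound applies to every linear classifier whose features each read few pixels, whatever its weights.

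**Planarity and area.** The upper bound uses two different properties of the retina. Planarity reduces the uncertainty to rotations of rings. The area bound (3) makes it cheap to read every small ring that surrounds a marked point, so that each remaining ring is crossed an even number of times. A long thin cylinder has the first property and lacks the second, since a short cycle can separate its two halves. This explains why the linear bound for the thin torus does not extend to the square torus.

**Open problems.** We have not determined the exponent of the logarithm, which (1) places between $1/4$ and $2$. Halving alone would allow exponent $1$, and the loss to $1/4$ comes from the overhead $E=k^{O(k^3)}$ of the decomposition. Our argument also leaves open whether approximate degree or quantum query complexity admits the same saving. The restrictions follow the geometry of a freely chosen member of the family, and a query algorithm has no such choice.

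## 8 Conclusion

The perceptron order of connectedness on a square retina is $N/(\log N)^{\Theta(1)}$. It lies far above the square-root bound of Minsky and Papert, and a power of $\log N$ below the linear order they suspected. Both directions reflect the area needed for nested cycles, which forces a constant factor of redundancy each time the scale is squared.

## Appendix

Appendix A proves Lemma 6.1, and Appendix B proves Lemma 4.1.

## A Proof of the Strip Decomposition

Draw each live site as a short chord between the two turns of $z$ at that site, and call its endpoints its *feet*. The chords are disjoint. Changing the state of a site amounts to cutting the curves at the feet and reconnecting them along two parallel copies of the chord. The arcs of $z$ divide the disc into faces. The graph with a vertex for each face and an edge for each arc is a tree.

*Bands.* Suppose rungs join the distinct arcs $\alpha$ and $\beta$. They all lie in the one face bordered by both arcs. Let $I_{\alpha\beta}\subseteq\alpha$ be the closed interval between their first and last feet. The two extreme rungs, together with $I_{\alpha\beta}$ and $I_{\beta\alpha}$, bound a quadrilateral, which we call a *band*. It degenerates to a chord if there is only one rung.

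The rungs in a band do not cross, so some homeomorphism $h_{\alpha\beta}:I_{\alpha\beta}\to I_{\beta\alpha}$ matches their feet. Set $h_{\beta\alpha}=h_{\alpha\beta}^{-1}$. A rung to a third arc cannot start inside the band. Hence the intervals $I_{\alpha\beta}$ belonging to one side of $\alpha$ are disjoint.

*Leaves.* A *leaf* is the orbit of a point under the maps $h_{\alpha\beta}$. Each point has at most one image on each side of its arc. A leaf therefore follows a nonbacktracking walk in the tree of faces. It meets each arc at most once and has at most $K$ points.

Remove the $O(K^2)$ leaves through the endpoints of the intervals $I_{\alpha\beta}$. This divides the arcs into $O(K^3)$ open intervals. Each open interval is either contained in or disjoint from each $I_{\alpha\beta}$. In the first case, $h_{\alpha\beta}$ maps it onto another of the open intervals, because the removed set is a union of leaves.

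The open intervals thus form $O(K^3)$ *stacks* $J_1,\dots,J_h$, with $h\le K$, in which consecutive intervals are joined by part of a band. Each stack can be drawn as a rectangle with the $J_i$ horizontal and the leaves vertical. No rung leaves its top or bottom.

*Cells.* A leaf contains at most $K$ feet. We can therefore cut each stack along additional leaves into cells having at most $kKb+K$ feet, all but the last having at least $kKb$. This uses at most $2W/(kKb)$ additional leaves in total. Freeze every bead that meets a removed or additional leaf. Each leaf meets at most $2K$ beads, so the cost is $O(K^3b+W/k)$. We continue to draw these beads as in $z$, without their chords. This changes no pairing, since a frozen bead still joins its two endpoints.

Every remaining chord has both feet in one cell. For a rung, this holds because its feet lie on one leaf. For an internal chord, it holds because its bead avoids all the cutting leaves.

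An internal chord lies on one side of its arc. It encloses no foot of a rung on that side, since the rung would have to cross it. The internal chords can therefore be pushed close to their arcs, where they cross neither the rungs nor the cutting leaves. After the top and bottom of each stack are slightly thickened, every choice of states gives disjoint curves in each cell, with ends only on its two vertical sides.

Each stack is thus a strip of width $K$, with the live sites of each cell as its support. The stacks cover the arcs except for finitely many points, at which they are joined in a fixed way. Their diagrams therefore determine the diagram of the disc. ∎

## B Proof of the Frame Lemma

A *track* is a rectangular cycle of pixels in the frame. We use $2r$ concentric tracks next to the gadget and $2r$ next to the outer boundary, spaced two pixels apart.

In the given topological wiring, choose a curve from the inner to the outer boundary that avoids the trees. Cutting along it orders the inner ports linearly, and likewise the outer ports. Join the inner ports of each group to one track by perpendicular stubs, giving nested groups tracks closer to the gadget. The groups do not cross, and a group that continues to the outer boundary is not nested inside another. Do the same for the outer ports. This uses at most $r$ tracks on each side.

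At most $r$ wires must still cross the frame, and they occur in the same order on both sides. Extend the $i$th inner wire to the $i$th unused track, and run it back along that track to the start of the order. It passes outside the stubs of all earlier wires, so the wires arrive as a parallel cable of width at most $2r$. Collect the outer wires in the same way. For large $C$, the middle of the frame has room to turn one cable and lead it to the other, going at most once around the gadget. ∎
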